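# On the minimum time headway for stochastic string stability of platoons over noisy channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the time headway that a platoon needs for string stability when both the controllers and the transmitted signals can be designed. We consider identical linear vehicles that learn about each other only through a finite-range, shift-invariant network with mixing noise. The leader has bounded acceleration and unrestricted speed. Let $V$ be the information velocity of the network: the largest speed, in vehicles per sample, at which one bit can be relayed reliably. For headways above $1/V$, some protocol keeps the mean and variance of the tracking errors bounded and makes them vanish along the string. For headways below $1/V$, the errors grow at least linearly with the platoon length under every protocol. If the leader's speed stays within $\bar v$ of its cruise value and $V>0$, the optimal residual error at headway $h$ is $\bar v\max\{1/V-h,0\}$. For predecessor following over additive white Gaussian noise, the threshold is one sample under any average power constraint, and of order $1+1/\mathrm{SNR}$ under a peak constraint. For lossy packet links it is the mean age of information. The general protocol uses vehicle indices and unbounded memory. For real-valued packets whose age has a finite fifth moment, identical controllers storing finitely many numbers suffice.

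*Key words:* Stochastic string stability, Vehicular platooning, Time headway, Information velocity, Additive white noise channels.

## 1 Introduction

Vehicles in a platoon exchange information in order to travel close to each other. A basic requirement is *string stability*, which asks that tracking errors stay bounded however long the platoon becomes. It is usually obtained by letting the desired distance grow with speed, in proportion to a *time headway* $h$ [2]. Since a larger headway takes more road, a central question is how small $h$ can be with a given communication network.

Vargas, Gordon, Peters and Maass [1] formulated stochastic string stability through the mean and variance of the errors. They characterized it for a given linear controller when positions are sent, uncoded, over additive white noise channels. Conditions and headway bounds are also known for packet losses [3,4], noisy links [5], multiple predecessors [6] and random delays [7]. Each of these works fixes a controller structure and the signal to be transmitted, so its limitations may belong to the design rather than to the network. Farnam and Sarlette [8] do allow arbitrary nonlinear control and coding, and prove an impossibility result for constant spacing. For a single feedback loop, the limits imposed by the channel are described by data-rate theorems [9] and by the anytime capacity [10]. To our knowledge, no corresponding theorem has been published for string stability.

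A separate literature studies how fast one bit can cross a long line of noisy relays. Polyanskiy named this speed the *information velocity* (see [11]). It is positive for binary symmetric channels [12,13]. For cascades of discrete memoryless channels, Scarlett [14] recently gave a multi-letter formula and a strong converse, and showed that any lower speed supports a single message of length proportional to the number of hops. Erasure links are treated in [15,16], and streaming over Gaussian channels with feedback in [17]. The last work mentions platooning as a motivation, but does not study the control problem.

We show that the two questions have the same answer. The contributions are the following.

(1) For identical linear vehicles on a finite-range, shift-invariant network with mixing noise, and a leader with bounded acceleration and unrestricted speed, the infimum of the string stable headways is the reciprocal of the information velocity. The infimum is over all causal encoders and controllers. When the leader's speed is bounded and the information velocity is positive, we find the exact residual error at every headway.

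(2) We prove that, on these networks, an endless stream of sufficiently low positive rate can be delivered to all vehicles at any speed below the one-bit information velocity. The error probability decays faster than any power of the additional delay, and no feedback channel is needed.

(3) We evaluate the threshold for predecessor following over Gaussian channels (up to a constant factor under a peak constraint) and over lossy packet links. For real-valued packets, under a moment condition, we give an explicit homogeneous protocol.

Section 2 collects notation and two facts from coding theory. Section 3 describes the platoon, and Section 4 defines string stability and information velocity. The results are stated in Section 5 and illustrated in Section 6. Section 7 concludes, and the appendices contain the proofs.

## 2 Notation and preliminaries

Let $\mathbb N=\{1,2,\dots\}$ and $x_+=\max\{x,0\}$. Expectation is denoted by $\mathcal E\{\cdot\}$, and $\|X\|_p=\mathcal E\{|X|^p\}^{1/p}$ for a random variable $X$. A scalar process $x$ has mean $\mu_x(k)$ and variance $P_x(k)$. Norms of deterministic signals are written $\|\cdot\|_{\mathcal L_p}$. We write $Wu$ for the response of a causal system $W(z)$ to $u$, and $\Delta=1-z^{-1}$. A nonnegative function $\psi$ on $[0,\infty)$ or $\mathbb N$ is *rapidly decreasing* if $(1+x)^p\psi(x)$ is bounded for every $p$.

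We use two known facts.

(a) *Tree codes* ([18], extended to infinite depth by König's lemma). For each finite alphabet $\Sigma$ there are an integer $b\ge3$ and a causal map from sequences in $\Sigma$ to sequences in $\{0,1\}^b$ with the following property. If two inputs first differ at position $t_0$, then for every $t\ge t_0$ their outputs differ in at least half of the positions $t_0,\dots,t$.

(b) *Reed–Solomon codes.* Over a finite field with at least $M\ge3$ elements, one can append two parity symbols to $M-2$ data symbols so that any single symbol error can be corrected.

## 3 Platoon over noisy channels

Consider a leader, with index $0$, and followers $i\in\mathbb N$. Up to time $0$ the platoon cruises with zero tracking errors. We denote by $y_i(k)$ the deviation of the $i$-th position from this motion, so $y_i(k)=0$ for $k\le0$. As in [1], the tracking error for a headway $h\ge0$, measured in samples, is

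$$\zeta_i=y_{i-1}-Hy_i,\qquad H(z)=1+h\Delta. \tag{1}$$

**Assumption 1.**

a) Each follower obeys $y_i=Gu_i$, with $G$ rational and strictly proper, and measures its own position.

b) Some proper rational $K$ internally stabilizes the unity feedback loop around $G$, and $GK$ has at least two poles at $z=1$. We write $T_0=GK/(1+GK)$.

c) The leader's trajectory is an unknown member of the set $\mathcal G(\bar a,\bar v)$ of deterministic signals with $|\Delta^2y_0|\le\bar a$ and $|\Delta y_0|\le\bar v$. Here $0<\bar a<\infty$ and $0<\bar v\le\infty$.

At time $k$, vehicle $i\ge0$ receives $o_i(k)$ and then transmits a symbol $c_i(k)$ from a standard Borel alphabet $\mathcal X$. The alphabet contains an idle symbol $0$, and $c_i(k)=0$ when $i<0$ or $k<0$. For some $r\in\mathbb N$ and a fixed measurable map $\Phi$,

$$o_i(k)=\Phi\Big(\big(c_{i+j}(k-t)\big)_{|j|\le r,\;1\le t\le r},\ d_i(k)\Big). \tag{2}$$

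**Assumption 2.**

a) The noises $d_i$ are independent copies of a stationary process.

b) Given $(d_i(k))_{k\le0}$, the conditional law of $(d_i(k))_{k\ge n}$ is almost surely within total variation distance $\varphi(n)$ of its unconditional law, where $n\varphi(n)\to0$.

c) If $\mathcal X\subset\mathbb R$ and the noise is i.i.d. in time, the network may also impose $\mathcal E\{c_i(k)^2\}\le P$ for all $i$, $k$ and all inputs to the leader.

This model includes memoryless channels, losses or fading driven by a finite irreducible aperiodic Markov chain, and bounded random delays. It also includes multiple predecessors, acknowledgments and interference.

A *protocol* chooses $c_i(k)$ and $u_i(k)$ as measurable functions of $o_i(0),\dots,o_i(k)$ and private randomness. The leader also knows $y_0$ up to time $k$. These functions may be nonlinear and may depend on $i$ and $k$. When all links point down the string, a protocol restricts to every finite platoon.

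The channel of [1] is

$$o_i(k)=c_{i-1}(k-1)+d_i(k), \tag{3}$$

with the particular choice $c_{i-1}(k-1)=y_{i-1}(k)$. A follower can make this choice because $G$ is strictly proper. All our lower bounds remain valid when the leader knows its whole trajectory in advance, so they cover that scheme.

## 4 String stability and information velocity

For a given protocol, let

$$\gamma_i=\sup_{y_0\in\mathcal G(\bar a,\bar v)}\ \sup_k\ \|\zeta_i(k)\|_2 .$$

**Definition 3.** A protocol is *string stable* if $\sup_i\gamma_i<\infty$. Its *residual error* is the infimum of the numbers $J\ge0$ for which

$$\lim_{i\to\infty}\ \sup_{y_0\in\mathcal G(\bar a,\bar v)}\ \sup_k\ \big\|(|\zeta_i(k)|-J)_+\big\|_2=0. \qquad\square$$

Since $\|\zeta_i(k)\|_2^2=\mu_{\zeta_i}(k)^2+P_{\zeta_i}(k)$, this is a bounded-input version of the $\mathcal L_\infty$-mean $\mathcal L_\infty$-variance string stability of [1]. Unlike there, the bound on the mean need not vanish with the input, and the bound on the variance may depend on $\bar a$. The residual error is the half-width of the band into which the errors settle far down the string.

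The next definition involves only the network.

**Definition 4.** Suppose that the leader is given one bit at time $0$. An *$(N,D,\epsilon)$-relay* is a communication protocol after which, at time $D$, each of the vehicles $1,\dots,N$ estimates the bit. Each estimate must have error probability at most $\epsilon$ for either value of the bit. Let $D(N,\epsilon)$ be the least $D$ for which such a relay exists, and put

$$\tau=\sup_{\epsilon>0}\ \liminf_{N\to\infty}\frac{D(N,\epsilon)}{N}.$$

The *information velocity* is $V=1/\tau$. $\square$

By (2), a transmission influences vehicles at most $r$ places away per sample, so $\tau\in[1/r,\infty]$.

**Remark 5.** In a cascade of memoryless channels, any vehicle can simulate the vehicles behind it. It is then enough that vehicle $N$ decodes, and $V$ is the usual information velocity. For a discrete memoryless channel of positive capacity, [14, Theorem 1] gives a multi-letter formula for $\tau$ and shows that $\tau<\infty$. It also gives the following strong converse. If $h'<\tau$, the total variation distance between the two laws of what vehicle $N$ receives up to time $\lfloor h'N\rfloor$ tends to zero as $N\to\infty$, uniformly over protocols.

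## 5 String stability analysis for platoons over noisy channels

Assumptions 1 and 2 are in force throughout. We first pass from one bit to an endless stream, then derive the string stability conditions, and finally evaluate them for two families of channels.

### 5.1 Streaming at the information velocity

A relay may devote the whole network to one bit and one platoon length. A platoon must instead serve all vehicles at all times. It must also eventually correct old errors, since they accumulate in the position. The next theorem shows that these demands cost nothing in speed.

**Theorem 6.** *Let $h>\tau$ and let $\Sigma$ be a finite alphabet. There are $F\in\mathbb N$, a nonincreasing rapidly decreasing function $\psi$, and a communication protocol with the following property. For every sequence $\sigma(1),\sigma(2),\dots$ in $\Sigma$, with $\sigma(t)$ revealed to the leader at time $tF$, vehicle $i$ forms at time $k$ estimates $\hat\sigma_i(t|k)\in\Sigma$ satisfying*

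$$\Pr\{\hat\sigma_i(t|k)\ne\sigma(t)\}\le\psi\big((k-tF-hi)_+\big) \tag{4}$$

*for all $i,t\in\mathbb N$ and $k\ge0$.*

Reliability that improves with delay is the anytime idea of [10]. The proof also borrows the multilevel decode-and-forward construction of [12,13]. Here that construction is built on a nearly optimal relay, its level increases along the string, and it carries one tree code that each vehicle decodes privately.

### 5.2 String stability conditions

**Theorem 7.** *Let $\bar v=\infty$.*

1. *If $h>\tau$, there is a string stable protocol. For this protocol, $\sup_{y_0,k}\|\zeta_i(k)\|_p$ is rapidly decreasing in $i$ for every $1\le p<\infty$. Each moment of the accelerations $\Delta^2y_i(k)$ is bounded uniformly in $i$, $k$ and $y_0$.*

2. *If $h<\tau$, no protocol is string stable. There are $c>0$ and $N_0$, independent of the protocol, such that*
$$\frac1N\sum_{i=1}^N\gamma_i\ge cN\qquad\text{for all }N\ge N_0 .$$
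*If the leader is further restricted to $\|\Delta^2y_0\|_{\mathcal L_2}\le\bar a$, the bound holds with $c\sqrt N$ in place of $cN$.*

Hence

$$\inf\{h:\text{ some protocol is string stable}\}=\frac1V .$$

The reason is that the spacing policy makes a maneuver travel down the string at $1/h$ vehicles per sample. A string stable platoon therefore relays a bit at that speed. Conversely, if information travels faster than the maneuver, distant vehicles have a growing preview of it.

The threshold does not depend on $G$ or on $\bar a$. Part 2 applies even if the protocol is redesigned for each $N$. Its last sentence also excludes the $\mathcal L_2$-mean $\mathcal L_\infty$-variance string stability of [1], with the leader's acceleration as the deterministic input. Part 1 contrasts with the uncoded linear platoon of [1], whose stationary variances increase with $i$ to a positive limit.

When the speed is bounded, a short headway produces a persistent error in place of an unbounded one. This error can be computed exactly.

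**Theorem 8.** *Let $\bar v<\infty$, $\tau<\infty$ and $h\ge0$. The infimum of the residual error over all string stable protocols is*

$$\bar v\,(\tau-h)_+ . \tag{5}$$

*For a cascade of discrete memoryless channels, (5) is also the infimum of $\limsup_{i\to\infty}\gamma_i$ over these protocols.*

**Remark 9.** In our protocols each follower computes a set-point $\hat y_i$ from what it receives, and applies $u_i=K(\hat y_i-y_i)$. An input disturbance at vehicle $i$ therefore affects only $\zeta_i$ and $\zeta_{i+1}$, through a stable loop. Disturbances with uniformly bounded second moments thus preserve string stability, though not the decay of the errors.

As in [1], the model has no range sensor. If $G$ has relative degree $m$, a measurement of the predecessor's position can be simulated by a noiseless link of delay $m$. The lower bounds in terms of $\tau$ then apply to the network with that link added.

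### 5.3 Additive noise channels

**Corollary 10.** *Consider (3) with white Gaussian noise of variance $P_d>0$. Let $P>0$ and $\mathrm{SNR}=P/P_d$. The threshold in Theorems 7 and 8 satisfies the following.*

1. *Under the average constraint $\mathcal E\{c_i(k)^2\}\le P$, or with no constraint, $\tau=1$.*

2. *Under the peak constraint $c_i(k)^2\le P$, there is an absolute constant $C$ such that*
$$\frac1{1-e^{-\mathrm{SNR}}}\le\tau\le C\Big(1+\frac1{\mathrm{SNR}}\Big).$$

The headway is therefore limited by peak power, while average power has no effect on it. Part 1 uses pulse-position signalling with a random pulse time. For comparison, the linear feedback scheme of [17] gives $\tau\le1+1/\mathrm{SNR}$ under the average constraint.

### 5.4 Lossy packet links

Suppose that each packet sent by vehicle $i-1$ is either lost or delivered intact to vehicle $i$ after a delay between $1$ and $r$, which the receiver observes. Its fate is decided by $d_i$, whatever its content. The *age of information* $A_i(k)$ is the time elapsed since the freshest packet delivered by time $k$ was sent, counting idle packets at negative times. This process is stationary. Let $A$ have its marginal law.

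For these links there is a simple protocol, based on copying the predecessor's plan with a time shift, as in delay-based spacing [21]. Each vehicle builds a continuously differentiable plan $\pi_i$ in continuous time. At time $k$ it selects a point $f=f_i(k)\le k$, transmits $(k-f,\pi_i(f),\pi_i'(f))$, and uses the set-point

$$\hat y_i(k)=\pi_i(f)+(k-f)\,\pi_i'(f). \tag{6}$$

The leader transmits $\big(\tfrac12,\tfrac12(y_0(k)+y_0(k-1)),\Delta y_0(k)\big)$. Every follower proceeds as follows.

1. It starts with $\pi_i=0$ on $(-\infty,h-1]$, and takes $h-1$ as its last *knot*.
2. Suppose the freshest packet describes the predecessor's plan at a point $f$, and $f+h$ lies beyond the last knot. Then $f+h$ becomes the last knot. The plan is extended so that it has the received position and speed there, using the least possible peak acceleration.
3. It takes $f_i(k)$ to be the smaller of $k$ and the last knot, and applies $u_i=K(\hat y_i-y_i)$.

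The extension in step 2 is the standard bang-bang arc with at most one switch. A follower needs to retain at most $h+1$ knots. It uses neither its index, nor $\bar a$, nor the link statistics.

**Theorem 11.** *Suppose that $\mathcal X$ has at least two symbols and $\mathcal E\{A\}<\infty$.*

1. *The threshold in Theorems 7 and 8 is $\tau=\mathcal E\{A\}$.*

2. *Suppose also that packets carry three real numbers, $\mathcal E\{A^5\}<\infty$ and $h>\mathcal E\{A\}$. Then the protocol above satisfies*
$$\|\zeta_i(k)\|_2\le\Gamma\,\|\Delta^2y_0\|_{\mathcal L_\infty},$$
*with $\Gamma$ independent of $i$, $k$ and $y_0$.*

## 6 Numerical example

The values below follow from the formulas of Section 5. Take the model $G(z)=1/(z-1)^2$ of [1]. Assumption 1 holds with $K(z)=(3z-2)/(z+2)$, for which $T_0(z)=(3z-2)/z^3$.

The controller in [1] is string stable at $h=3.2$ and string unstable at $h=2.4$. With Gaussian noise and coding, every $h>1$ is feasible at any positive average power. Under a peak constraint with $\mathrm{SNR}=0.1$, no protocol is string stable for $\bar v=\infty$ and $h\le10.5$.

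Now take packet links with unit delay, whose losses form a two-state Markov chain with loss probability $\rho$ and mean burst length $\beta$. Then $\Pr\{A>j\}=\rho(1-1/\beta)^{j-1}$ for $j\ge1$, so

$$\tau=1+\rho\beta .$$

For $\rho=0.2$, independent losses give $\tau=1.25$, whereas bursts of mean length $10$ give $\tau=3$. Both links have a capacity of $0.8$ packets per sample, so capacity does not determine the headway. With $h=2$, a sample time of $0.1$ s and speed deviations of up to $10$ m/s, the optimal residual errors are $0$ and $1$ m, respectively.

## 7 Conclusions and future work

For identical linear vehicles on a finite-range, shift-invariant network with mixing noise, the reciprocal of the information velocity is the threshold headway for stochastic string stability. When the leader's speed is bounded, the same quantity gives the optimal residual error. Any bound on one-bit relaying is thus a bound on platooning, and conversely.

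The boundary case $h=\tau$ with unrestricted speed is not settled here. The general protocol is an existence result: it uses vehicle indices and unbounded memory, and its error bounds for the first followers are very large. It remains open whether homogeneous protocols with bounded memory reach the threshold on general channels. Actuator saturation and matching protocols for vehicles with range sensors are also left for future work.

## Appendix A. Proof of Theorem 6

*Constants.* Fix $\tau<h_0<h_1<h$ and put $\kappa=\lceil2+rh_0\rceil$. Choose $\delta>0$ with $(1+4\kappa\delta)h_1\le h$. Take a tree code for $\Sigma$ with $b$ bits per code symbol, and set

$$L_0=\lceil2b/\delta\rceil,\qquad \epsilon=2^{-18}/(3bL_0).$$

There are $(N,D,\epsilon)$-relays with $D\le h_0N$ for arbitrarily large $N$. Put $\Lambda=\lfloor h_1N\rfloor$. By Assumption 2 b), we can fix such a relay with

$$N>r,\qquad\Lambda-D\ge r,\qquad(N+rD+1)\,\varphi(\Lambda-D)\le\epsilon. \tag{A.1}$$

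Make vehicle $i$ idle at time $k$ whenever $k\ge D$ or $i>N+r(D-k)$. By (2), this changes neither the other transmissions nor the estimates. The relay now involves only vehicles $0,\dots,N+rD$.

*Cells.* Call vehicle $jN$ *station* $j$, and call the passage from station $j-1$ to station $j$ *stage* $j$. For $j\ge1$ and a *slot* $s\ge0$, *cell* $(j,s)$ is a copy of the relay with fresh private randomness. It is started by station $j-1$ at time $(\kappa s+j-1)\Lambda$ and is allotted $\Lambda$ samples. Vehicles not taking part in a cell are idle.

Cell $(j+1,s)$ starts when cell $(j,s)$ ends, so a bit can be forwarded without changing its slot. Simultaneous cells have stages congruent modulo $\kappa$. Their sets of vehicles are thus at distance at least $(\kappa-1)N-rD\ge N>r$. Successive cells are separated by at least $r$ idle samples. Hence cells do not interfere. If the noise is i.i.d., the input bit of a cell is independent of that cell's noise and randomness, so an average power constraint is preserved.

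For the analysis, fix a vehicle $i$ and let $j^*=\lceil i/N\rceil$. The *receiver* of a cell in stage $j<j^*$ is station $j$. In stage $j^*$ it is vehicle $i$. Call a cell *bad* if its noise and randomness would make its receiver err for at least one value of the input bit. This has probability at most $2\epsilon$, and a cell that is not bad delivers whichever bit it is given.

Order the cells by starting time and then by stage. For a given cell, condition on all the noise of the vehicles outside it, on the noise of its own vehicles up to $\Lambda-D$ samples before its start, and on the randomness of earlier cells. This determines which earlier cells are bad. By independence across vehicles and (A.1), it changes the law of the cell's noise by at most $\epsilon$ in total variation. Each cell is therefore bad with conditional probability at most $3\epsilon$, given the status of the earlier cells. By declaring additional cells bad, we may assume that cells are bad independently, with probability $3\epsilon$.

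*Blocks.* Put $B_0=1$ and $w_0=b$. For $n\ge1$ define

$$M_n=2^{n+2},\quad B_n=(M_n-2)B_{n-1},\quad w_n=M_nw_{n-1},\quad L_n=2M_nL_{n-1}.$$

Let $\theta_n=\sum_{j=0}^nw_j/L_j$. Since $\prod_{n\ge1}(1-2/M_n)\ge1/2$ and $w_n/L_n=2^{-n}b/L_0$,

$$bB_n\le w_n\le2bB_n,\qquad\theta_n\le\delta. \tag{A.2}$$

A *block of level $n$* carries a packet of $B_n$ code symbols across $L_n$ consecutive stages. Suppose it is launched in slot $s$.

At level $0$, the $b$ bits are forwarded in slots $s,\dots,s+b-1$ of every stage. The transmission *fails* if one of these cells is bad.

At level $n\ge1$, the packet is split into $M_n-2$ subpackets, and two Reed–Solomon parity subpackets are appended. The field has $2^{bB_{n-1}}\ge M_n$ elements. The $M_n$ subpackets cross $2M_n$ consecutive blocks of level $n-1$. Numbering both from zero, subpacket $x$ is launched in sub-block $y$ in slot

$$s+xw_{n-1}+y\,\theta_{n-1}L_{n-1}.$$

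The last station decodes. The transmission *fails* if at least two subpackets each suffer a failure in some sub-block.

Using $\theta_nL_n=2M_n\theta_{n-1}L_{n-1}+w_n$, induction on $n$ gives three properties.

- A transmission that does not fail reproduces its input packet.
- At its $\ell$-th stage it uses the $w_n$ slots beginning at $s+\omega_n(\ell)$, where $0\le\omega_n(\ell)\le\theta_n\ell$ and $\omega_n$ does not depend on $s$. Launches at least $w_n$ slots apart therefore use disjoint cells.
- Its output can be launched on the next stage from slot $s+\theta_nL_n$ onward.

Let $\epsilon_n$ be the failure probability at level $n$. Then $\epsilon_0\le2^{-18}$. Since different subpackets use disjoint cells,

$$\epsilon_n\le\binom{M_n}{2}(2M_n\epsilon_{n-1})^2\le2^{4n+9}\epsilon_{n-1}^2 .$$

The numbers $x_n=2^{4n+17}\epsilon_n$ satisfy $x_0\le1/2$ and $x_n\le x_{n-1}^2$. Thus

$$\epsilon_n\le2^{-4n-17}\,2^{-2^n}. \tag{A.3}$$

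*Schedule.* Tile stages $1,\dots,L_1$ with blocks of level $0$. For $n\ge1$, tile stages $L_n+1,\dots,L_{n+1}$ with blocks of level $n$. Call these the *outer* blocks.

The leader applies the tree code to $\sigma$. Let *group* $(n,u)$, for $u\ge1$, consist of the code positions $(u-1)B_n+1,\dots,uB_n$. An outer block of level $n$ launches group $(n,u)$, as received from the preceding outer block, in slot

$$2buB_n+\Omega .$$

Here $\Omega$ is the sum of the latencies $\theta_{n'}L_{n'}$ of all preceding outer blocks. By (A.2), successive launches are at least $w_n$ slots apart. Groups are nested and the levels are nondecreasing, so each group has arrived when it is launched. With $F=2b\kappa\Lambda$, code symbol $t$ leaves the leader at time $tF$.

The Reed–Solomon codes only append symbols, so each code position occupies $b$ known slots of stage $j^*$. Vehicle $i$ takes its estimates in these slots as its *reading* of that position. Let $n$ be the level of the outer block containing $j^*$. By (A.2), the slots of position $t$ are smaller than

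$$2b(t+B_n)+\delta j^*+w_n\le2bt+\delta j^*+3w_n\le2bt+4\delta j^*+3b .$$

The last step uses $w_0=b$, and $w_n\le\delta L_n\le\delta j^*$ for $n\ge1$. Cell $(j^*,s)$ ends at time $(\kappa s+j^*)\Lambda$, and $j^*\Lambda\le h_1(i+N)$. Position $t$ is therefore read by time

$$tF+hi+C_0, \tag{A.4}$$

where $C_0$ does not depend on $i$ or $t$.

*Reading errors.* Split stages $1,\dots,j^*$ into *pieces* as follows. First take the outer blocks that end before stage $j^*$. Inside the outer block containing $j^*$, take the sub-blocks that end before $j^*$. Continue in this way down to level $0$. The last piece is the initial part of a level-$0$ block, and it fails if one of its own cells is bad. There are at most $4M_{n+1}=2^{n+5}$ pieces of level $n$.

Each group $(n,u)$ crosses each piece of level $n$ as one packet. Distinct (piece, group) pairs use disjoint cells, so they fail independently. A position is read correctly unless a pair whose group contains it fails.

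Let $I$ be an interval of $\lambda$ positions. The number of wrong readings in $I$ is at most

$$Z=\sum_{(\text{piece, group})}|I\cap\text{group}|\;\mathbf 1\{\text{the pair fails}\}.$$

By (A.3), $\mathcal E\{Z\}\le\lambda\sum_n2^{n+5}\epsilon_n\le2^{-12}\lambda$. Write $Z=Z'+Z''$, where $Z'$ collects the levels with $B_n\le\sqrt\lambda$.

The terms of $Z'/\sqrt\lambda$ are independent and lie in $[0,1]$. Hence

$$\mathcal E\{e^{Z'/\sqrt\lambda}\}\le\exp\big((e-1)2^{-12}\sqrt\lambda\big),\qquad\Pr\{Z'\ge\lambda/4\}\le e^{-\sqrt\lambda/5}.$$

Since $B_n\le2^{3n^2}$, the levels in $Z''$ exceed $n_\lambda=\sqrt{(\log_2\lambda)/6}$. At most $\lambda$ groups of each level meet $I$, so (A.3) gives $\Pr\{Z''>0\}\le\lambda2^{-2^{n_\lambda}}$. Consequently,

$$\Pr\{\text{at least }\lambda/4\text{ wrong readings in }I\}\le\chi(\lambda):=e^{-\sqrt\lambda/5}+\lambda2^{-2^{n_\lambda}}. \tag{A.5}$$

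The function $\chi$ does not depend on $i$, $I$ or $\sigma$. It is rapidly decreasing because $2^{n_\lambda}/\log\lambda\to\infty$.

*Decoding.* At time $k$, let $t'=\lfloor(k-hi-C_0)/F\rfloor$. If $t'\ge1$, vehicle $i$ chooses a sequence in $\Sigma^{t'}$ whose encoding is closest in Hamming distance to its first $t'$ readings. These are available by (A.4). It estimates all later symbols arbitrarily.

Suppose that the chosen sequence first differs from $\sigma$ at position $t'-\lambda+1$. The two encodings agree before that position and differ in at least $\lambda/2$ of the last $\lambda$ positions. By the triangle inequality, at least $\lambda/4$ of those $\lambda$ readings are wrong. For $t\le t'$, (A.5) now gives

$$\Pr\{\hat\sigma_i(t|k)\ne\sigma(t)\}\le\sum_{\lambda>(k-tF-hi-C_0)/F}\chi(\lambda),$$

with the sum over $\lambda\in\mathbb N$. For $t>t'$ we have $k-tF-hi<C_0$, and the trivial bound $1$ suffices. This proves (4). $\square$

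## Appendix B. Proof of Theorem 7

The impulse response of $H^{-1}$ is the geometric distribution $(1+h)^{-1}(h/(1+h))^j$, $j\ge0$, which has mean $h$. Let $S_i$ be a sum of $i$ independent variables with this distribution. For a deterministic signal $x$ vanishing at nonpositive times,

$$(H^{-i}x)(k)=\mathcal E\{x(k-S_i)\}. \tag{B.1}$$

Iterating (1) gives

$$y_i=H^{-i}y_0-\sum_{j=1}^iH^{-(i-j+1)}\zeta_j. \tag{B.2}$$

Since $H^{-1}$ is an averaging filter, it follows that

$$\|y_i(k)-(H^{-i}y_0)(k)\|_2\le\sum_{j=1}^i\gamma_j. \tag{B.3}$$

*Necessity.* Choose $h<h'<\tau$ and put $D=\lceil h'N\rceil$. By Definition 4, there is $\epsilon>0$ such that no $(N,D,\epsilon)$-relay exists for any sufficiently large $N$.

Take any protocol, and encode a bit in the sign of the maneuver with $\Delta^2y_0(k)=\pm\alpha$ for $1\le k\le D$ and zero acceleration afterwards. For $k\le D$ we have $\pm y_0(k)\ge\alpha(k_+)^2/2$. By (B.1) and Jensen's inequality, for every $i\le N$,

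$$\pm(H^{-i}y_0)(D)\ge\frac\alpha2(D-hi)^2\ge Y:=\frac\alpha2(h'-h)^2N^2 .$$

Let vehicle $i$ estimate the bit by the sign of its own position $y_i(D)$. By (B.3) and Chebyshev's inequality, it errs with probability at most $(\sum_{j\le N}\gamma_j)^2/Y^2$. This procedure is not an $(N,D,\epsilon)$-relay, so

$$\sum_{j\le N}\gamma_j>\sqrt\epsilon\,Y .$$

The choices $\alpha=\bar a$ and $\alpha=\bar a/\sqrt D$ give the two bounds of part 2.

*Sufficiency.* Choose $\tau<h'<h''<h$. Apply Theorem 6 with $h'$ and $\Sigma=\{-3,\dots,3\}$, obtaining $F$ and $\psi$. Let $q(t)$ be an integer nearest to $y_0(tF)/(\bar aF^2)$. The leader streams

$$\sigma(t)=q(t)-2q(t-1)+q(t-2).$$

This lies in $\Sigma$, because $|(1-z^{-F})^2y_0|\le\bar aF^2$ and rounding contributes at most $2$. The signal

$$\tilde y_0(k)=\bar aF\sum_{t\ge1}\sigma(t)\,\big(k-(t-1)F\big)_+$$

interpolates linearly between the points $(tF,\bar aF^2q(t))$. Thus $|\tilde y_0-y_0|\le\bar aF^2$.

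Put $g_i(x)=\mathcal E\{(x-S_i)_+\}$, which vanishes for $x\le0$. Vehicle $i$ uses the set-point

$$\hat y_i(k)=\bar aF\sum_{t\ge1}\hat\sigma_i(t|k)\,g_i\big(k-(t-1)F\big)$$

and applies $u_i=K(\hat y_i-y_i)$, so that $y_i=T_0\hat y_i$. With correct estimates the set-point would equal $H^{-i}\tilde y_0$. By (4) and Minkowski's inequality, the difference $e_i=\hat y_i-H^{-i}\tilde y_0$ satisfies

$$\|e_i(k)\|_p\le6\bar aF\sum_{x\ge1}g_i(x)\,\psi\big((x-F-h'i)_+\big)^{1/p}. \tag{B.4}$$

For $x\le h''i$, the Chernoff bound gives $g_i(x)\le x\Pr\{S_i\le h''i\}\le xe^{-ci}$ for some $c>0$. For $x>h''i$, we have $g_i(x)\le x$ and $x-h'i\ge(1-h'/h'')x$. The terms with $x>h''i$ are therefore bounded by a fixed rapidly decreasing function of $x$. Hence (B.4) is rapidly decreasing in $i$, uniformly in $k$ and $y_0$.

By Assumption 1 b), $(1-T_0)/\Delta^2$ is proper and stable. Therefore

$$\xi:=T_0\tilde y_0-y_0=T_0(\tilde y_0-y_0)-(1-T_0)y_0$$

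is bounded uniformly in $k$ and $y_0$. We have

$$y_i=H^{-i}(y_0+\xi)+T_0e_i, \tag{B.5}$$

and so

$$\zeta_1=-\xi-HT_0e_1,\qquad\zeta_i=T_0(e_{i-1}-He_i)\quad(i\ge2).$$

Since $T_0$ is stable, the claim on the errors follows. Applying $\Delta^2$ to (B.5) gives the claim on the accelerations. $\square$

## Appendix C. Proof of Theorem 8

*Upper bound.* For $h>\tau$, use Theorem 7. Otherwise take any $h'>\tau$ and run the protocol designed for $h'$. Denote its filter and errors by $H'$ and $\zeta_i'$. Then $\zeta_i=\zeta_i'+(h'-h)\Delta y_i$, and (B.5) gives

$$\Delta y_i=(H')^{-i}\Delta y_0+\Delta(H')^{-i}\xi+\Delta T_0e_i .$$

The first term is at most $\bar v$ in absolute value. The impulse response of $(H')^{-i}$ is a negative binomial distribution, which is unimodal. The impulse response of $\Delta(H')^{-i}$ therefore has $\mathcal L_1$ norm equal to twice the largest probability of that distribution, and this tends to zero. The third term and $\zeta_i'$ tend to zero in mean square. All these bounds are uniform in $k$ and $y_0$.

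The protocol is thus string stable, and both its residual error and $\limsup_i\gamma_i$ are at most $(h'-h)\bar v$. Let $h'\downarrow\tau$.

*Lower bound.* Encode a bit in the maneuver $\Delta y_0(k)=\pm\min\{\bar ak,\bar v\}$, $k\ge0$. With $k_0=\lceil\bar v/\bar a\rceil$, we have $\pm y_0(k)\ge\bar v(k-k_0)$ for all integers $k$. By (B.1),

$$\pm(H^{-i}y_0)(D)\ge\bar v(D-hN-k_0)\qquad(i\le N). \tag{C.1}$$

Consider a string stable protocol with residual error less than $J$. The numbers $\nu_j=\sup_{y_0,k}\|(|\zeta_j(k)|-J)_+\|_2$ are finite and tend to zero. By (B.2), for $i\le N$ there is a random variable $W_i\ge0$ with

$$|y_i(D)-(H^{-i}y_0)(D)|\le NJ+W_i,\qquad\mathcal E\{W_i\}\le\sum_{j\le N}\nu_j=o(N).$$

Take $h'>h+J/\bar v$ and $D=\lceil h'N\rceil$. By (C.1) and Markov's inequality, the sign of $y_i(D)$ identifies the bit with error probability $o(1)$, uniformly in $i\le N$. Hence $\tau\le h'$. Letting $h'\downarrow h+J/\bar v$ gives $J\ge\bar v(\tau-h)$.

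*Discrete memoryless cascades.* Consider a string stable protocol, let $h<h'<\tau$, and put $D=\lfloor h'N\rfloor$. Under both maneuvers, $\|y_N(D)\|_2=O(N)$ by (B.3). By Remark 5, the two versions of $y_N(D)$ can be coupled so that they differ with probability $o(1)$. By the Cauchy–Schwarz inequality, their means differ by $o(N)$.

On the other hand, (B.3) and (C.1) show that the means differ by at least $2\bar v(D-hN-k_0)-2\sum_{j\le N}\gamma_j$. Hence $\limsup_i\gamma_i\ge\bar v(h'-h)$. Let $h'\uparrow\tau$. $\square$

## Appendix D. Proof of Corollary 10

*Average constraint.* Vehicle $N$ learns nothing about the bit before time $N$, so $\tau\ge1$.

For the reverse inequality, let $M=\lceil\sqrt N\rceil$, $a=\log N$ and $D=N+M$. For bit $0$ the leader stays idle. For bit $1$ it sends one pulse of height $a$, at a uniformly random time in $\{0,\dots,M-1\}$. At each time $k<D$, each of the vehicles $1,\dots,N$ sends $a$ if $o_i(k)>a/2$, and $0$ otherwise. It declares bit $1$ if some output up to time $D$ exceeded $a/2$. All other transmissions are idle.

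The event that $|d_i(k)|\ge a/2$ for some $1\le i\le N$ and $0\le k\le D$ has probability at most

$$\epsilon_N=2N(D+1)e^{-a^2/(8P_d)}.$$

Outside this event there are no false pulses, the true pulse advances one vehicle per sample, and all estimates are correct. Moreover, $\mathcal E\{c_i(k)^2\}\le a^2(1/M+\epsilon_N)\to0$. Since $\epsilon_N\to0$ and $D/N\to1$, we obtain $\tau=1$.

*Peak constraint.* The lower bound is the standard contraction argument (see [12,13]). We use the following result of [19]. If any two conditional output densities $f,g$ of a channel satisfy $(\int\sqrt{fg})^2\ge1-\eta$, then $I(X;o)\le\eta I(X;c)$ for every Markov chain $X\to c\to o$ through that channel. Under the peak constraint this holds with $\eta=1-e^{-\mathrm{SNR}}$.

Let $X$ be a uniform bit given to the leader. Put $I_i(k)=I(X;o_i(0),\dots,o_i(k))$ for $i\ge1$, in bits, and set $I_0(k)=1$. Applying the contraction conditionally on past outputs, and then the data processing inequality, gives

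$$\begin{aligned}I_i(k)-I_i(k-1)&\le\eta\,I\big(X;c_{i-1}(k-1)\mid o_i(0),\dots,o_i(k-1)\big)\\&\le\eta\,\big(I_{i-1}(k-1)-I_i(k-1)\big).\end{aligned}$$

Since $I_i(0)=0$ for $i\ge1$, induction yields $I_N(D)\le\Pr\{\mathrm{Bin}(D,\eta)\ge N\}$. This tends to zero if $D\le h'N$ with $h'<1/\eta$. Fano's inequality then gives $\tau\ge1/\eta$.

For the upper bound, let $n=\lceil1/\mathrm{SNR}\rceil$. Send $\pm\sqrt{P_d/n}$ for $n$ samples, and take the sign of the sum of the outputs. This respects the peak constraint and produces a binary symmetric channel whose crossover probability is the standard Gaussian tail at $1$. A cascade of that fixed channel has a finite value $C$ of $\tau$ by Remark 5. Hence $\tau\le Cn$. $\square$

## Appendix E. Proof of Theorem 11

*Part 1.* We use the additivity of ages along a line of independent links (see [20]). For a vehicle $i$ and a time $k$, define

$$t_i=k,\qquad t_{j-1}=t_j-A_j(t_j)\quad(j=i,\dots,1). \tag{E.1}$$

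The time $t_j$ depends only on links $j+1,\dots,i$. By independence and stationarity, the variables $A_j(t_j)$ are independent copies of $A$.

Everything that vehicle $j$ has received by time $t_j$ was sent by time $t_{j-1}$. If $t_0<0$, the observations of vehicle $i$ up to time $k$ are therefore the same for both values of the leader's bit.

If $t_0\ge0$, the following rule delivers the bit. The leader sends a nonidle symbol at all times if its bit is $1$, and stays idle otherwise. Each follower sends a nonidle symbol from the moment it first receives one.

Since $k-t_0=\sum_{j\le i}A_j(t_j)$, the law of large numbers gives $D(N,\epsilon)/N\to\mathcal E\{A\}$ for every $\epsilon\in(0,1/2)$.

*Part 2: the plans.* Put $\alpha=\|\Delta^2y_0\|_{\mathcal L_\infty}$. Let $\pi_0$ be continuously differentiable and zero on $(-\infty,-\tfrac12]$, with $\pi_0''=\Delta^2y_0(k)$ on $(k-\tfrac32,k-\tfrac12)$. The leader's packet at time $k\ge0$ then describes $\pi_0$ at $f_0(k)=k-\tfrac12$, and (6) gives $\hat y_0=y_0$.

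Between consecutive knots of vehicle $i$, the function $\pi_{i-1}(\cdot-h)$ matches the prescribed positions and speeds. The extension in step 2 has no larger peak acceleration. By induction,

$$|\pi_i''|\le\alpha\quad\text{almost everywhere, for all }i. \tag{E.2}$$

*Part 2: the lags.* Let $Q_i(k)=k-f_i(k)$, with $Q_i(k)=0$ for $k<0$. The initialization amounts to delivering a packet sent at time $-1$ with zero lag, position and speed. Each $f_i$ is nondecreasing. The last knot of vehicle $i$ at time $k\ge0$ is therefore $f+h$, where $f$ comes from the freshest packet and

$$0\le k-f\le X:=A_i(k)+Q_{i-1}\big(k-A_i(k)\big).$$

It follows that $Q_i(k)\le(X-h)_+$. Iterating this inequality along (E.1) gives

$$Q_i(k)\le\frac12+\max_{0\le n\le i}\ \sum_{j=i-n+1}^i\big(A_j(t_j)-h\big).$$

A theorem of Kiefer and Wolfowitz [22] states that the supremum of a random walk with negative drift has a finite fourth moment if the positive part of its step has a finite fifth moment. Hence $\sup_{i,k}\|Q_i(k)\|_4<\infty$. Since $A_i$ is independent of $Q_{i-1}$, the variable

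$$U=1+h+X+Q_{i-1}(k)+Q_i(k)+Q_i(k-1)$$

also has a fourth moment bounded uniformly in $i$ and $k$. None of these variables depends on $y_0$.

*Part 2: the errors.* Let $\ell$ be the tangent line to $\pi_{i-1}$ at $f$. Then $\ell(\cdot-h)$ is the tangent line to $\pi_i$ at $f+h$. For a plan $\pi$ and a time $t$,

$$\frac{d}{ds}\big[\pi(s)+(t-s)\pi'(s)\big]=(t-s)\pi''(s).$$

By (E.2), two tangents drawn at points within distance $U$ of $t$ therefore differ at $t$ by at most $2\alpha U^2$. So $\hat y_{i-1}(k)$, $\hat y_i(k)$ and $\hat y_i(k-1)$ are within $2\alpha U^2$ of $\ell(k)$, $\ell(k-h)$ and $\ell(k-1-h)$, respectively.

Every affine function satisfies $\ell(k)-(1+h)\ell(k-h)+h\,\ell(k-1-h)=0$. Thus

$$\big|(\hat y_{i-1}-H\hat y_i)(k)\big|\le4(1+h)\,\alpha U^2 .$$

Finally, $\zeta_i=T_0(\hat y_{i-1}-H\hat y_i)$ for $i\ge2$, and $\zeta_1$ has the additional term $(1-T_0)y_0$. Both $T_0$ and $(1-T_0)/\Delta^2$ are stable, so $\|\zeta_i(k)\|_2\le\Gamma\alpha$. $\square$
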